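# Sharp growth thresholds for the number of inner iterations in the cyclic block gradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic block gradient projection method has only stationary limit points when the number of inner iterations per block is bounded, whereas exact block minimization can cycle. We determine how fast this number may grow. We consider bounded runs, objectives with a locally Lipschitz gradient, and a Łojasiewicz inequality with exponent $\theta\in[1/2,1)$ at the stationary limit points. Suppose that the $k$-th cycle uses $O(k^a)$ inner iterations. With three or more blocks, convergence of the iterates is guaranteed exactly when $a<(1-\theta)/\theta$, stationarity of all limit points exactly when $a<1/(2\theta)$, and stationarity of some limit point exactly when $a\le1$. With two blocks only the first property can fail, and its threshold is $2(1-\theta)/(2\theta-1)$. In particular, on polynomial problems $O(\sqrt k)$ inner iterations preserve the stationarity of all limit points, and with three or more blocks no larger power does. The counterexamples use the freedom to choose the inner iteration numbers. For three to seven blocks, some cases also use the bounded scaling matrices that the method allows.

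*Keywords:* constrained optimization, alternating algorithms, gradient projection methods, Łojasiewicz inequality, counterexamples

## 1. Introduction

We consider the problem

$$\min f(x)\qquad\text{s.t.}\quad x\in\Omega=\Omega_1\times\dots\times\Omega_m\subseteq\mathbb R^n, \tag{1.1}$$

where the sets $\Omega_i$ are closed and convex and $\nabla f$ is locally Lipschitz continuous. The cyclic block gradient projection method (CBGP) of Bonettini [4] visits the blocks in turn. In cycle $k$ it applies $L_i^{(k)}$ gradient projection steps, with an Armijo line-search, to block $i$. We write $L_k=\max_iL_i^{(k)}$.

If $L_k$ is bounded, all limit points are stationary, for any $m$ [4, Theorem 4.1]. Letting the inner loops run indefinitely brings the method close to the nonlinear Gauss–Seidel scheme. That scheme has stationary limit points for $m=2$ [8], but can fail for $m=3$, as Powell showed [11]. It is therefore natural to ask how far the bound on $L_k$ can be relaxed.

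The bound is retained in the extension of CBGP to generalized projections [5], and in [6], where convergence of the whole sequence is obtained from the Kurdyka–Łojasiewicz inequality. Related finite inner loops are studied in [12]. The abstract theorem in [7] allows variable parameters, but its sufficient decrease constant must stay away from zero, while here it can be as small as $1/L_k$. Increasing numbers of inner iterations appear in [9], where the subproblems are strongly convex. In [10], stationarity is enforced by a diminishing search radius. We know of no earlier determination of the admissible growth of $L_k$ for nonconvex blocks.

We distinguish three properties of a bounded run:

- **(P1)** the iterates converge to a stationary point;
- **(P2)** every limit point is stationary;
- **(P3)** at least one limit point is stationary.

Assume that the Łojasiewicz inequality holds with exponent $\theta\in[1/2,1)$ at the stationary limit points and that $L_k=O(k^a)$, $a\ge0$. We prove that each property is guaranteed if and only if the corresponding condition in Table 1 holds.

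**Table 1.** Admissible growth exponents. For $\theta=1/2$, the lower left bound is $+\infty$.

| | (P1) | (P2) | (P3) |
|---|---|---|---|
| $m\ge3$ | $a<\dfrac{1-\theta}{\theta}$ | $a<\dfrac1{2\theta}$ | $a\le1$ |
| $m=2$ | $a<\dfrac{2(1-\theta)}{2\theta-1}$ | any $a$ | any $a$ |

Sufficiency follows from Łojasiewicz arguments of a familiar kind [2], and the main contribution is necessity. Gradient methods can spiral around a circle on smooth nonanalytic functions [1]. Our examples are polynomials whenever $1/(1-\theta)$ is an even integer, so they need a different mechanism. Long inner loops on two auxiliary vectors almost cancel the derivative that another variable sees when it is updated. This slows the descent and makes the vectors rotate. The unspent decrease of $f$ can later pay for a jump to a nonstationary point.

Section 2 collects the basic estimates and Section 3 proves sufficiency. Section 4 gives counterexamples without scaling. Section 5 treats three blocks with scaling and states the final theorem, and Section 6 contains our conclusions.

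## 2. Definitions and preliminary results

We use the method in the scaled form of [4, (4.1)], with the steplength absorbed in the scaling matrix.

> **Algorithm CBGP.** Fix $\beta,\delta\in(0,1)$, $\mu\ge1$ and $x^{(0)}\in\Omega$. For $k=0,1,\dots$, set $z=x^{(k)}$. For $i=1,\dots,m$, choose $L_i^{(k)}\ge1$ and repeat the following $L_i^{(k)}$ times.
>
> 1. Choose a symmetric $D$ with spectrum in $[1/\mu,\mu]$. With $g=\nabla_if(z)$, let $d$ minimize $g^Te+\frac12e^TD^{-1}e$ subject to $z_i+e\in\Omega_i$.
> 2. Replace $z_i$ by $z_i+\lambda d$, where $\lambda$ is the largest of $1,\delta,\delta^2,\dots$ for which $f$ decreases by at least $-\beta\lambda g^Td$.
>
> After block $m$, set $x^{(k+1)}=z$.

A run is *unscaled* if $D=I$ throughout. It is *bounded* if all its inner iterates lie in a bounded set. Limit points always refer to $\{x^{(k)}\}$. The letters $c,C$ denote positive constants independent of the iteration, and $X\asymp Y$ means $cY\le X\le CY$.

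Let $N_\Omega$ be the normal cone. A bounded run *has exponent* $\theta\in[1/2,1)$ if every stationary limit point $\bar x$ has a neighbourhood in which

$$(f(x)-f(\bar x))^\theta\le C\operatorname{dist}\big(0,\nabla f(x)+N_\Omega(x)\big)\quad\text{for } x\in\Omega,\ f(x)>f(\bar x). \tag{2.1}$$

If $f$ is a polynomial and $\Omega$ is semialgebraic, (2.1) holds at each stationary point for some $\theta<1$ [3]. The stationary limit points form a compact set on which $f$ is constant. Hence every bounded run on such a problem has some exponent $\theta<1$.

We measure stationarity by

$$\chi_i(x)=\max_{x_i+e\in\Omega_i}\Big\{-\nabla_if(x)^Te-\tfrac12\|e\|^2\Big\},\qquad \chi=\sum_i\chi_i .$$

The function $\chi$ is continuous and vanishes exactly at the stationary points. For $d=P_\Omega(x-\nabla f(x))-x$, the projection inequality gives

$$\|d\|^2\le-\nabla f(x)^Td\le2\chi(x). \tag{2.2}$$

For a bounded run, put $f^*=\lim f(x^{(k)})$, $r_k=f(x^{(k)})-f^*$ and $\Delta_k=r_k-r_{k+1}$.

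**PROPOSITION 2.1** Every bounded run satisfies

$$\|x^{(k+1)}-x^{(k)}\|^2\le CL_k\Delta_k,\qquad \chi(x^{(k)})\le CL_k\Delta_k. \tag{2.3}$$

If $m=2$, it also satisfies

$$\chi(x^{(k+1)})\le C(r_k-r_{k+2}). \tag{2.4}$$

*Proof.* Consider an inner step $z\to z^+$ on block $i$. Optimality of $d$ gives $-g^Td\ge\|d\|^2/\mu$. Comparing $d$ with $e/\mu$, for any feasible $e$, gives $-g^Td\ge\chi_i(z)/\mu$. Let $M$ be a Lipschitz constant of $\nabla f$ on a ball containing all iterates and trial points. The Armijo test holds for $\lambda\le2(1-\beta)/(M\mu)$, so

$$f(z)-f(z^+)\ge c\big(\chi_i(z)+\|z^+-z\|^2\big). \tag{2.5}$$

The Cauchy–Schwarz inequality now gives the first bound in (2.3).

Next, let $x,x'$ be inner iterates with partial gradients $g,g'$ in block $i$. Put $h=x_i'-x_i$ and suppose that $g^Th\le0$. If $x_i+e\in\Omega_i$, then

$$-g'^T(e-h)-\tfrac12\|e-h\|^2\le-g^Te-\tfrac18\|e\|^2+\tfrac14\|h\|^2+\|g'-g\|^2 .$$

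Since $e/4$ is also feasible, it follows that

$$\chi_i(x')\le4\chi_i(x)+C\|x'-x\|^2. \tag{2.6}$$

Take $x'=x^{(k)}$, and let $x$ be the point at which the update of block $i$ begins in cycle $k$. Then $h=0$, and (2.5), (2.6) give the second bound in (2.3).

For $m=2$, (2.5) gives $\chi_1(x^{(k+1)})\le C\Delta_{k+1}$. Applying (2.5) and (2.6) to the last inner step of cycle $k$ gives $\chi_2(x^{(k+1)})\le C\Delta_k$. □

**PROPOSITION 2.2** If a bounded run has exponent $\theta$, then $r_k^{2\theta}\le C\chi(x^{(k)})$ for all large $k$.

*Proof.* Otherwise there is a subsequence $x=x^{(k)}\to\bar x$ with $r_k>0$ and $\chi(x)/r_k^{2\theta}\to0$. Then $\bar x$ is stationary and $f(\bar x)=f^*$. Put $y=x+d$, with $d$ as in (2.2). We have $y\to\bar x$ and $-\nabla f(x)-d\in N_\Omega(y)$. Thus the distance in (2.1), evaluated at $y$, is at most $C\|d\|$, and

$$f(y)-f^*\le C\chi(x)^{1/(2\theta)}.$$

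Moreover, $f(x)-f(y)\le-\nabla f(x)^Td+C\|d\|^2\le C\chi(x)$. Adding these inequalities gives $r_k\le C\chi(x)^{1/(2\theta)}$, a contradiction. □

## 3. Convergence with a growing number of inner iterations

**THEOREM 3.1** Consider a bounded run of CBGP.

(i) If $\sum_k1/L_k=\infty$, then (P3) holds. If $m=2$, then (P2) holds for any $L_k$.

(ii) If the run has exponent $\theta$ and $L_k=o(k^{1/(2\theta)})$, then (P2) holds.

(iii) If the run has exponent $\theta$ and $L_k=O(k^a)$ with $a<(1-\theta)/\theta$, then (P1) holds and $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$. For $m=2$, it suffices that $a<2(1-\theta)/(2\theta-1)$.

*Proof.* By (2.3), $\sum_k\chi(x^{(k)})/L_k<\infty$. Together with (2.4), this proves (i).

If some $r_k$ is zero, the run stays at a stationary point from then on, so assume $r_k>0$. Propositions 2.1 and 2.2 give $\Delta_k\ge c\,r_k^{2\theta}/L_k$ for large $k$. For $\theta>1/2$, convexity of $t^{1-2\theta}$ yields $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge c/L_k$. Therefore, with $S_k=\sum_{j<k}1/L_j$,

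$$r_k=O\big(S_k^{-1/(2\theta-1)}\big)\quad(\theta>1/2),\qquad r_k=O(e^{-cS_k})\quad(\theta=1/2). \tag{3.1}$$

Under the hypothesis of (ii), (3.1) gives $r_k=o(k^{-1/(2\theta)})$. Hence $\chi(x^{(k)})\le CL_kr_k\to0$.

For (iii), the first bound in (2.3) gives

$$\sum_{K\le k<2K}\|x^{(k+1)}-x^{(k)}\|\le C\,(K^{1+a}r_K)^{1/2}. \tag{3.2}$$

If $\theta>1/2$, then $r_K=O(K^{-(1-a)/(2\theta-1)})$, and the hypothesis is equivalent to $(1-a)/(2\theta-1)>1+a$. If $\theta=1/2$, then $r_K$ decays faster than any power. In both cases (3.2) is summable over $K=1,2,4,\dots$. The limit is stationary by (i).

For $m=2$, (2.4) gives $r_{k+2}^{2\theta}\le C(r_k-r_{k+2})$. Distinguishing whether or not $r_{k+2}\le r_k/2$, we obtain $r_k-r_{k+2}\ge c\,r_k^{2\theta}$. Thus (3.1) holds with $k$ in place of $S_k$, and (3.2) is summable over the same values of $K$ whenever $(1+a)(2\theta-1)<1$. □

## 4. Counterexamples for the unscaled method

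From now on $p=1/(1-\theta)\ge2$, so that

$$\frac{1-\theta}\theta=\frac1{p-1},\qquad\frac1{2\theta}=\frac p{2p-2},\qquad\frac{2(1-\theta)}{2\theta-1}=\frac2{p-2}.$$

The parameters $\beta,\delta$ are arbitrary. In Sections 4.1–4.3 we take $f=\varepsilon F$ for an explicit function $F$, and all coordinates of the iterates lie in $[-2,2]$. We fix $\varepsilon\le1/4$ so that $\nabla f$ is $2(1-\beta)$-Lipschitz on this box. The Armijo test then always accepts $\lambda=1$. The initial values $s_0,t_0,\sigma_0$ below are taken sufficiently small after $\varepsilon$ is fixed, and the constants do not depend on them unless we state an asymptotic estimate in $k$.

### 4.1 *A braking device*

For $u,v\in\mathbb R^2$, let $A=A(u,v)=\det(u,v)$, and let $J$ be the rotation by $\pi/2$. Then $\nabla_uA=-Jv$ and $\nabla_vA=Ju$.

**PROPOSITION 4.1** Start from $u=v=(1,0)$. In cycle $k$, move $u$ parallel to $\nabla_uA$ until $A=A_k^+>0$, and then move $v$ parallel to $\nabla_vA$ until $A=-A_k^-<0$. Assume that $|A|\le1$ throughout. If

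$$\sum_{j<k}|A_j^+-A_j^-|\le\tfrac12, \tag{4.1}$$

then $\|u\|^2,\|v\|^2\in[1/4,4]$ during cycle $k$. If (4.1) holds for all $k$ and $A_k^\pm\asymp1/k$, then $v$ does not converge.

*Proof.* Both moves preserve $u^Tv=1$. Hence $\|u\|^2\|v\|^2=1+A^2$, and the angle from $u$ to $v$ is $\arctan A$. Cycle $j$ multiplies $\|v\|^2$ by $(1+(A_j^-)^2)/(1+(A_j^+)^2)$. Since $\log(1+t^2)$ is 1-Lipschitz, (4.1) gives $\|v\|^2\in[1/2,2]$ at the start of cycle $k$, and the norm bounds follow. Cycle $k$ turns $v$ clockwise by $\arctan A_k^++\arctan A_k^-$. Under the last hypothesis, these angles tend to zero and have an infinite sum. □

A *brake* consists of four variables $u,y,v,w$, updated in this order, which enter $F$ through

$$G(s)+(w-y)A(u,v),\qquad s=y+w,\qquad G(s)=\gamma|s|^p. \tag{4.2}$$

The coefficient $\gamma\in[2,6]$ may change between cycles, but not during these four updates. Initially $u=v=(1,0)$, $s=s_0>0$ and $y-w=s_0^p$.

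**PROPOSITION 4.2** Declare each cycle *fast* or *slow*, in any way. The inner iteration numbers can be chosen so that the following hold, where $s$ is the value at the start of the cycle.

(i) The variables $y,w$ take one step each. The variables $u,v$ take at most $Cs^{-p}$ steps, and at most $Cs^{-1}$ if all cycles are fast.

(ii) A fast cycle decreases $s$ by an amount in $[3s^p,8s^p]$. Any $T$ consecutive slow cycles decrease $s$ by at most $8s^p+12Ts^{2p-1}$.

(iii) We have $0<y-w\le2s^p$ at the start of each cycle, $A_k^\pm\asymp s^{p-1}$, and (4.1) holds for all $k$.

*Proof.* We show by induction that each cycle starts with

$$s^{2p-1}\le b:=y-w\le2s^p,\qquad-7ps^{p-1}\le A\le0,$$

and with (4.1) satisfied. Put $\tau=s^p$ in a fast cycle and $\tau=s^{2p-1}$ in a slow one.

Each step on $u$ increases $A$ by $\varepsilon b\|v\|^2\le4\varepsilon b$. Take the largest number of steps that keeps

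$$A\le G'(s)-(b+\tau)/\varepsilon .$$

The right side is $\gamma ps^{p-1}+O(s^p)$, so at least one step is taken. One step on $y$ then decreases $y$ by $\varepsilon(G'(s)-A_k^+)$. It produces

$$b':=w-y\in[\tau,\tau+b/4],\qquad s'=s-b-b'.$$

Each step on $v$ now decreases $A$ by $\varepsilon b'\|u\|^2$. Take the largest number of steps that keeps $-A\le G'(s')-(b'+\tau)/\varepsilon$. Again at least one is taken. One step on $w$ produces

$$b'':=y-w\in[\tau,\tau+b'/4],\qquad s''=s'-b'-b''.$$

In particular,

$$A_k^+=G'(s)-\frac{s-s'}\varepsilon,\qquad A_k^-=G'(s')-\frac{s'-s''}\varepsilon .$$

We have $\tau\le b''\le\frac{11}8s^p$ and $s''/s=1+O(s^{p-1})$, so the bounds on $b$ and $A$ are reproduced. Also $|A_k^+-A_k^-|\le C(s-s'')$. Thus the sum in (4.1) is at most $Cs_0$, which completes the induction and proves (iii).

The numbers of steps on $u$ and $v$ are at most $Cs^{p-1}/\min(b,b')$. If all cycles are fast, then $b,b'\ge s^p$. This proves (i).

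Finally,

$$3\tau\le s-s''\le2b+4\tau,\qquad b''\le2\tau+b/2 .$$

The first inequality gives the fast estimate. Over consecutive cycles, the second bounds the sum of the values of $b$ by $2b_{\rm first}+4\sum\tau$. The total decrease is therefore at most $4b_{\rm first}+12\sum\tau$, which gives the slow estimate. □

### 4.2 *Nonconvergence and nonstationary limit points*

**THEOREM 4.1** For every $p\ge2$ there is a bounded unscaled run with four blocks, exponent $\theta$ and $L_k=O(k^{1/(p-1)})$ that does not converge.

*Proof.* Let $F$ be (4.2) with $\gamma=2$, take $u,y,v,w$ as unconstrained blocks, and make every cycle fast. Then $s_k-s_{k+1}\asymp s_k^p$, so $s_k\asymp k^{-1/(p-1)}$. Proposition 4.2 gives the bound on $L_k$ and $A_k^\pm\asymp1/k$. By Proposition 4.1, the run is bounded and does not converge.

At a limit point, $y=w=A=0$, $F=0$ and $\|v\|\ge1/2$. Let $\zeta=\|\nabla F\|$ at a nearby point. From $\partial_yF\pm\partial_wF$ and $\nabla_uF$ we obtain

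$$|s|^{p-1}+|A|+|w-y|\le C\zeta. \tag{4.3}$$

Hence $F\le C(\zeta^{p/(p-1)}+\zeta^2)\le C\zeta^{1/\theta}$, which is (2.1). □

The next example runs two brakes at different speeds. The difference between their values drives two variables $\xi,\xi'$ from one bound to the other. A further variable $\omega$ detects the moment at which only one of them has moved.

**THEOREM 4.2** For every $p\ge2$ there is a bounded unscaled run with eight blocks, exponent $\theta$ and $L_k=O(k^{p/(2p-2)})$ that has a nonstationary limit point.

*Proof.* With $s_j=y_j+w_j$, let

$$F=(4+\xi+\xi')|s_1|^p+(4-\xi-\xi')|s_2|^p+\sum_{j=1}^2(w_j-y_j)A(u_j,v_j)+\omega(\xi-\xi').$$

The only constraints are $\xi,\xi'\in[-1,1]$. The blocks, in order, are

$$\xi',\quad u_1,\quad u_2,\quad(y_1,y_2,\omega),\quad v_1,\quad v_2,\quad(w_1,w_2),\quad\xi .$$

Proposition 4.2 applies to each brake separately. Start with $s_1=2t_0$, $s_2=t_0$, $\xi=\xi'=-1$ and $\omega=0$.

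Put $q=|s_1|^p-|s_2|^p$. While $\omega=0$, taking $N$ steps on $\xi$ replaces it by the projection of $\xi-N\varepsilon q$ onto $[-1,1]$, and likewise for $\xi'$. The first update of $\xi'$, for which we use one step, leaves it at $-1$. Afterwards, we always give $\xi'$ as many steps as $\xi$ received immediately before it. Then $\xi=\xi'$ whenever $\omega$ is updated, so $\omega$ remains zero.

We divide the run into epochs $\nu=0,1,\dots$ and write $t=t_\nu=2^{-\nu}t_0$. At the start of an epoch:

- one of $s_1,s_2$, the *upper* one, lies in $[1.9t,2t]$;
- the other, the *lower* one, lies in $[0.99t,t]$;
- $\xi=-\operatorname{sign}q$.

The epoch has two phases. First, both brakes are slow for $\lceil\kappa t^{2-2p}\rceil$ cycles, where $\kappa>0$ is a small constant. Second, the upper brake is fast and the lower one slow, until the upper value is at most $t/2$. The variable $\xi$ takes one step per cycle, except in the last cycle of the epoch.

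By Proposition 4.2(ii), the second phase lasts at most $Ct^{1-p}$ cycles. During the epoch, the slow cycles of either brake decrease its value by at most

$$12\cdot2^{2p-1}\kappa t+O(t^p)\le0.01t,$$

provided that $\kappa$ and $t_0$ are small. Consequently $q$ keeps its sign during the first phase, and $\xi$ does not move. In the second phase, before its last update, $\xi$ moves by at most $Ct^{1-p}(2t)^p<1$.

At that last update, the former upper value lies in $[0.495t,0.5t]$ and the former lower value in $[0.98t,t]$. Thus $q$ has the opposite sign and $|q|\ge ct^p$. We give $\xi$ exactly $\lceil2/(\varepsilon|q|)\rceil=O(t^{-p})$ steps, which carry it to the opposite bound. The starting conditions of the next epoch now hold, with the two brakes exchanged.

The outer iterate that ends the epoch has $|\xi-\xi'|\ge1$, because $\xi'$ has not yet followed. Hence $|\partial_\omega f|\ge\varepsilon$ at infinitely many outer iterates. Since $\omega$ is unconstrained and the run is bounded, there is a nonstationary limit point.

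All inner iteration numbers in epoch $\nu$ are $O(t_\nu^{-p})$. For $\nu\ge1$, every cycle $k$ of this epoch satisfies $k\ge\kappa(2t_\nu)^{2-2p}$. Therefore $L_k=O(k^{p/(2p-2)})$.

It remains to check the exponent. At a stationary limit point, $y_j=w_j=A(u_j,v_j)=\omega=0$, $\xi=\xi'$ and $F=0$. Let $\zeta$ be the distance in (2.1) at a nearby point. Estimate (4.3) holds for both brakes, so $q=O(\zeta)$. The $\omega$-component gives $\xi-\xi'=O(\zeta)$. The two remaining components give

$$\varepsilon\omega+n=O(\zeta),\qquad-\varepsilon\omega+n'=O(\zeta),$$

where $n,n'$ are normals to $[-1,1]$ at $\xi,\xi'$. These points are close together, so $nn'\ge0$. Adding the two relations shows that $n,n'=O(\zeta)$, and hence $\omega=O(\zeta)$. Again $F\le C(\zeta^{1/\theta}+\zeta^2)\le C\zeta^{1/\theta}$. □

### 4.3 *Two blocks*

**THEOREM 4.3** For every $p>2$ there is a bounded unscaled run with two blocks, exponent $\theta$ and $L_k=O(k^{2/(p-2)})$ that does not converge.

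*Proof.* Take the unconstrained blocks $(u,y)$ and $(v,w)$, and put $s=y+w$, $B=w-y$ and

$$F=|s|^p+\tfrac12B^2-sB\,A(u,v).$$

Exchanging the blocks preserves $F$ and changes the signs of $A$ and $B$. It therefore suffices to describe an update of the first block. Start from $u=v=(1,0)$ and $y=w=\sigma_0/2$.

Put $\sigma=2w$, which is constant during the update. Assume inductively that (4.1) holds and that initially

$$-(p+3)\sigma^{p-1}\le B\le0,\qquad-\tfrac54\sigma^{p-2}\le A\le0. \tag{4.4}$$

One inner step has the form

$$B\leftarrow(1-\varepsilon)B+\varepsilon R,\qquad A\leftarrow A+\varepsilon sB\|v\|^2,\qquad R=ps^{p-1}+2yA .$$

We stop as soon as $A\ge\sigma^{p-2}$.

Suppose that $|B|\le(p+3)\sigma^{p-1}$ and $|A|\le\frac32\sigma^{p-2}$. Then $s$ and $2y$ both equal $\sigma(1+O(\sigma^{p-2}))$, so

$$\tfrac13\sigma^{p-1}\le R\le(p+2)\sigma^{p-1}.$$

The bound on $|B|$ is thus preserved. After a number of steps depending only on $p$ and $\varepsilon$, we have

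$$\tfrac14\sigma^{p-1}\le B\le(p+2)\sigma^{p-1}, \tag{4.5}$$

and this remains true. These first steps change $A$ by $O(\sigma^p)$, and each later step increases it by an amount $\asymp\sigma^p$. So the bound on $|A|$ is preserved as well. The update stops after $O(\sigma^{-2})$ steps, with (4.5) and $A=\sigma^{p-2}+O(\sigma^p)$.

The next value of $\sigma$ is $2y=\sigma-2B$, and (4.4) holds for the other block. Numbering the updates by $j$, we have $\sigma_j-\sigma_{j+1}\asymp\sigma_j^{p-1}$. The sum in (4.1) is therefore at most

$$\sigma_0^{p-2}+C\sum_j\sigma_j^p\le\sigma_0^{p-2}+C\sigma_0^2,$$

which completes the induction. Since $\sigma_j\asymp j^{-1/(p-2)}$, the bound on $L_k$ follows and $A_k^\pm\asymp1/k$. Proposition 4.1 gives boundedness and nonconvergence.

At every limit point $F=0$. Choose $\alpha\in(1/p,1/2)$. Differentiating in the coordinates $s,B$ gives

$$F=\alpha sF_s+(1-\alpha)BF_B-(\alpha p-1)|s|^p-(\tfrac12-\alpha)B^2 .$$

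Young's inequality yields $F\le C(|F_s|^{p/(p-1)}+F_B^2)$, which proves (2.1). □

### 4.4 *The Powell problem*

The last threshold is attained on Powell's function [11], used as a test problem in [4, (4.2)]. On $[-1,1]^3$ this function is

$$f(x)=-x_1x_2-x_2x_3-x_1x_3 .$$

The following orbit is a perturbation of Powell's cycle. Here the inner iteration numbers may be prescribed in advance.

**THEOREM 4.4** Let positive integers $L_i^{(k)}$, $i=1,2,3$, satisfy $\sum_{k,i}1/L_i^{(k)}<\infty$. There is a starting point whose unscaled run stays in $(-1,1)^3$ and has no stationary limit point.

*Proof.* In the cube, $f$ is affine in each variable, so unit steps are accepted. Write $N_{3k+i-1}=L_i^{(k)}$ and $x^{(k)}=(\eta_{3k},\eta_{3k+1},\eta_{3k+2})$. Every solution of

$$\eta_{j+3}=\eta_j+N_j(\eta_{j+1}+\eta_{j+2}) \tag{4.6}$$

with $\sup|\eta_j|<1$ is a run, since the inner iterates move monotonically from $\eta_j$ to $\eta_{j+3}$.

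Choose $j_0$ with $\sum_{l\ge j_0}1/N_l<1/2$. By the contraction principle in $\ell^\infty$, the equations

$$s_j=1+\sum_{l\ge\max(j-1,j_0)}\frac{s_l+s_{l+3}}{N_l},\qquad j\ge j_0,$$

have a bounded solution, and $s_j\to1$. Since $N_j(s_{j+1}-s_{j+2})=s_j+s_{j+3}$, the sequence $\eta_j=(-1)^js_j$ solves (4.6) for $j\ge j_0$. Extend it backwards by (4.6), and multiply it by a constant $\rho>0$ so that $\sup|\eta_j|<1$. The limit points are $\pm\rho(1,-1,1)$, where $\partial_2f=\mp2\rho\ne0$. □

## 5. Three blocks and the exact thresholds

### 5.1 *Counterexamples with bounded scaling*

Scaling lets the method follow any segment that makes a uniformly acute angle with the negative partial gradient. This allows us to reproduce Theorems 4.1 and 4.2 with three blocks.

**PROPOSITION 5.1** Let block $i$ be unconstrained, let $\nabla f$ be $M$-Lipschitz on a ball, and let $K\ge1$. Consider a segment in that ball with displacement $h$ in block $i$ only. Suppose that, for some $0<b\le K\|h\|$, every point of the segment satisfies

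$$\|\nabla_if\|\le Kb,\qquad-\nabla_if^Th\ge b\|h\|/K .$$

Then CBGP can traverse the segment in at most $C\|h\|/b$ inner steps, where $C$ and the required $\mu$ depend only on $K,M,\beta$ and the dimension.

*Proof.* Put $\varepsilon=2(1-\beta)/(KM)$, $N=\lceil\|h\|/(\varepsilon b)\rceil$ and $d=h/N$. Then $b/(K+1/\varepsilon)\le\|d\|\le\varepsilon b$. At a point with partial gradient $g$, use the DFP update of the identity,

$$D=I-\frac{gg^T}{\|g\|^2}-\frac{dd^T}{g^Td}.$$

This matrix is positive definite and $-Dg=d$. It is a continuous function of $(g/b,d/b)$, which ranges in a compact set on which $g^Td<0$. Its spectrum is therefore uniformly bounded above and away from zero. Finally, $M\|d\|^2/2\le-(1-\beta)g^Td$, so $\lambda=1$ is accepted. □

**THEOREM 5.1** For every $p\ge2$ there are two bounded runs with three blocks and exponent $\theta$ such that:

(i) the first has $L_k=O(k^{1/(p-1)})$ and does not converge;

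(ii) the second has $L_k=O(k^{p/(2p-2)})$ and has a nonstationary limit point.

*Proof.* The unconstrained blocks are $(u_1,y_1,\xi_1)$, $(u_2,y_2,\omega)$ and $(u_3,y_3,\xi_3)$, with $u_i\in\mathbb R^2$. With indices modulo 3 and $\bar y=(y_1+y_2+y_3)/3$, let

$$f=|y_1|^p+(1+\xi_1^2+\xi_3^2)|y_2|^p+|y_3|^p+H+\omega(\xi_1-\xi_3),$$

$$H=-\sum_i(y_i-\bar y)A(u_{i+1},u_{i+2}).$$

*The path.* We prescribe a polygonal path and apply Proposition 5.1 to its segments. Number the block updates by $j=0,1,\dots$ and write $e(\varphi)=(\cos\varphi,\sin\varphi)$. Update $j$ moves the pair $(u,y)$ of its block from $(e(\varphi_j),\eta_j)$ to $(e(\varphi_{j+3}),\eta_{j+3})$. Throughout, $\omega=0$ and $|\xi_1|,|\xi_3|\le1/2$. Moreover, $\xi_1=\xi_3$ whenever block 2 is updated, so that $\partial_\omega f=0$ at those times.

Put $b_j=\eta_j-\eta_{j+1}$ and $\sigma_j=\eta_j^{p-1}$. We shall choose $\eta_j\downarrow0$, with $\eta_0$ small, such that

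$$\eta_j^{2p-1}\le b_j\le4^p\eta_j^p,\qquad\tfrac12\le b_{j+1}/b_j\le2. \tag{5.1}$$

Let $c_j\in[1,2]$ be the coefficient of $|y|^p$ for the block of update $j$. It is constant during that update. Set $\varphi_0=0$, $\varphi_1=\sigma_0$ and

$$\varphi_{j+2}-\varphi_{j+1}=\arcsin(pc_j\sigma_j).$$

Let $(u',y')$ and $(u'',y'')$ be the pairs of the other two blocks. They carry the indices $j+1$ and $j+2$. Along the segment,

$$\nabla_uf=-(y'-y'')Ju'+(y'-\bar y)J(u'-u''), \tag{5.2}$$

$$\partial_yf=pc_jy^{p-1}-A(u',u'')+\tfrac13\det(u'-u,u''-u).$$

The determinant is affine in $u$. At either endpoint it is $O(\sigma_j^3)$, since the three points lie on an arc of the unit circle of length $O(\sigma_j)$. Also $A(u',u'')=pc_j\eta_j^{p-1}$, and $\sigma_j^3\le b_j$ by (5.1). Hence

$$\nabla_uf=-b_{j+1}Ju'+O(\sigma_jb_j),\qquad\partial_yf=O(b_j).$$

The displacement $h$ has components

$$h_u=(\varphi_{j+3}-\varphi_j)Ju'+O(\sigma_j^2),\qquad h_y=O(b_j),$$

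where $2\sigma_j\le\varphi_{j+3}-\varphi_j\le C\sigma_j$. Since $b_j/\sigma_j=O(\eta_0)$, we conclude that

$$-\nabla_uf^Th_u-\partial_yf\,h_y\ge\tfrac32b_{j+1}\sigma_j. \tag{5.3}$$

*The first run.* Take $\xi_1=\xi_3=0$ and $b_j=\eta_j^p$. By (5.3), Proposition 5.1 applies with $b=b_{j+1}$ and a fixed $K$. It gives $O(1/\eta_j)$ steps, and $\eta_j\asymp j^{-1/(p-1)}$. The increments of $\varphi_j$ are $\asymp1/j$, so the run does not converge.

*The second run.* Put $\rho=4^{-p}/8$, $t_\nu=2^{-\nu}\eta_0$ and $b_0=\eta_0^{2p-1}$. Epoch $\nu$ begins when $\eta_j$ first satisfies $\eta_j\le t=t_\nu$. With $R=\lceil\rho(t/4)^{1-p}\rceil$, it has three stages.

1. Double $b_j$ at each update until it equals $t^p$, using a smaller last factor if necessary.
2. Keep $b_j=t^p$ for $2R+5$ cycles. In the middle $2R+1$ cycles, raise $\xi_3$ from $0$ to $\rho$ in $R$ equal moves, drop it to $\rho/2$ in one move, and return it to $0$ in $R$ equal moves. The variable $\xi_1$ repeats each move in the update immediately following.
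3. Halve $b_j$ in the same manner until it equals $t^{2p-1}$, and keep this value until $\eta_j\le t/2$.

Before $b_j$ reaches its final value, $\eta_j$ decreases by at most

$$6Rt^p+O(t^p)\le\tfrac3{16}t+O(t^p)\le t/4 .$$

The epoch therefore lasts at least $ct^{2-2p}$ cycles. Also $\eta_j\in[t/4,t]$ throughout the epoch, so (5.1) holds.

Outside the second stage, the $\xi$-components of the gradient and of the displacement vanish. In the second stage,

$$0\le\partial_\xi f=2\xi|y_2|^p\le2\rho t^p .$$

Every move other than the drop has $|h_\xi|\le\sigma_j$. By (5.3), such a move satisfies $-\nabla_if^Th\ge b_{j+1}\sigma_j$ and $\|h\|\asymp\sigma_j$. During the drop, $-\partial_\xi f\,h_\xi\ge\rho^2(t/4)^p/2$ and $\|h\|\asymp1$.

Thus Proposition 5.1 applies to all segments, with $b=b_{j+1}$ and a fixed $K$, and gives $O(t^{-p})$ steps. The length of the preceding epoch yields $L_k=O(k^{p/(2p-2)})$. The outer iterate following each drop of $\xi_3$ has $\partial_\omega f=\rho/2$, so some limit point is nonstationary.

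*The exponent.* At a limit point of either run, $y_i=\omega=0$, $f=0$, and $u_1=u_2=u_3$ is a unit vector. Let $\zeta=\|\nabla f\|$ at a nearby point. Identity (5.2), applied to each block, gives $\max_{i,l}|y_i-y_l|\le C\zeta$.

The function $H$ is unchanged by a common translation of the $y_i$. Hence $\sum_i\partial_{y_i}f$ involves only the power terms. If the $y_i$ have a common sign, this gives $\max|y_i|^{p-1}\le C\zeta$. Otherwise the same bound follows from the bound on their differences.

Consequently $\partial_{y_i}H=O(\zeta)$ and

$$H=\sum_i(y_i-\bar y)\,\partial_{y_i}H=O(\zeta^2).$$

The components $\partial_\omega f$ and $\partial_{\xi_1}f$ give $\xi_1-\xi_3=O(\zeta)$ and $\omega=O(\zeta)$. Therefore $f\le C(\zeta^{1/\theta}+\zeta^2)\le C\zeta^{1/\theta}$. □

### 5.2 *The thresholds*

**THEOREM 5.2** Fix $m\ge2$, $\theta\in[1/2,1)$, $a\ge0$ and $\beta,\delta\in(0,1)$. Consider all bounded runs with $m$ blocks, exponent $\theta$ and $L_k=O(k^a)$, over all problems (1.1) and all $\mu\ge1$. Each of (P1)–(P3) holds for all these runs if and only if its condition in Table 1 is satisfied.

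The same equivalence holds for unscaled runs in the following cases: all three properties for $m=2$, (P3) for $m\ge3$, (P1) for $m\ge4$, and (P2) for $m\ge8$.

*Proof.* Sufficiency is Theorem 3.1. Necessity follows from Theorems 4.1–4.4 and 5.1, after adding blocks on which $f$ does not depend. In Theorem 4.4 we take $L_i^{(k)}=\lceil(k+1)^a\rceil$ with $a>1$. The exponent condition holds there because no limit point is stationary. □

**COROLLARY 5.1** Consider all bounded runs with $L_k=O(k^a)$, $a\ge0$, on problems with polynomial $f$, of any degree, and semialgebraic $\Omega$. For each $m\ge3$, (P2) is guaranteed if and only if $a\le1/2$. For each $m\ge2$, (P1) is guaranteed if and only if $a=0$.

*Proof.* Every such run has an exponent $\theta<1$, and then $1/(2\theta)>1/2$ and $(1-\theta)/\theta>0$. Conversely, the examples are polynomial for even $p$. As $p\to\infty$, we have $p/(2p-2)\to1/2$, while $1/(p-1)$ and $2/(p-2)$ tend to zero. □

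**Remark 1** All the examples have bounded iterates. Adding inactive bounds makes the feasible set a compact box without changing the runs.

## 6. Conclusions and perspectives

Under the Łojasiewicz inequality, the bound on the inner iterations in [4] can be replaced by a growing one, and Table 1 gives the exact admissible powers. On polynomial problems, including least squares nonnegative tensor factorization, bounded runs may use $O(\sqrt k)$ inner iterations without losing the stationarity of their limit points. Convergence of the iterates is more fragile: over the class of all polynomials, it can be lost for every positive power, even with two blocks.

Our examples are not factorization problems, which may admit better thresholds. Except in Theorem 4.4, the inner iteration numbers are chosen for the example, so a prescribed schedule common to all blocks may also behave better. For the unscaled method, we leave open the exact threshold for (P1) when $m=3$ and for (P2) when $3\le m\le7$.
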